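# A Sharp Lower Bound for Multiplier Updates in On/Off-Switching Control of Conservation Laws with a State Constraint Active at a Shock

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt and Ulbrich proved that the Moreau-Yosida regularization of state constrained on/off-switching problems converges, together with its multiplier estimates, as the penalty parameter $\gamma$ tends to zero. We ask whether the classical augmented Lagrangian update of these estimates improves the method. We consider a nondegenerate interior solution at which the constraint is active only at the left trace of one shock, under transversality conditions. For all small nonincreasing $\gamma_k$, every sequence of local minimizers of the subproblems that converges to this solution has constraint violations $v_k$ with $\limsup v_k/\sqrt{\gamma_k}\ge C_*$. The constant $C_*$ is exactly the one attained without updates. In particular, convergence with a fixed small penalty parameter is impossible. We also give an explicit problem in which, for constant or geometrically decreasing small $\gamma_k$, suitably chosen local minimizers converge to a feasible point that is not a KKT point. In this example, moving the multiplier with the shock restores convergence for fixed small $\gamma$.

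## 1 Introduction

The subject of this paper is the switching problem

$$\min_{\sigma\in\Sigma_{ad}}\ \hat J(\sigma):=\int_a^b\psi\big(y(\bar t,x;\sigma),y_d(x)\big)\,dx \tag{P}$$

with the state constraint

$$h(x,\sigma):=y(\bar t,x;\sigma)-\bar y(x)\le 0\qquad\forall x\in[a,b], \tag{1.1}$$

as studied by Schmitt and Ulbrich [12]. The control $\sigma=(\sigma^1_{\rm off},\sigma^1_{\rm on},\dots,\sigma^n_{\rm off},\sigma^n_{\rm on})$ is a strictly increasing vector of times in $(0,\bar t)$. The state is the entropy solution of

$$y_t+f(y)_x=g(t,x,y)\ \text{ on }(0,T)\times\mathbb R,\qquad y(0,\cdot)=u_I, \tag{1.2}$$

where $T>\bar t$. During each off-phase $(\sigma^i_{\rm off},\sigma^i_{\rm on})$ the line is cut at $x=0$, and the data $y(\cdot,0-)=0$, $y(\cdot,0+)=1$ are imposed in the sense of [1]. Functions of bounded variation are taken to be left continuous. The constraint violation is

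$$v(\sigma):=\sup_{x\in[a,b]}h(x,\sigma)_+ .$$

We adopt the regularity hypotheses of [12].

**Assumption 1.** *The flux $f\in C^2$ is uniformly convex, with $f(0)=f(1)=0$, and $(f')^{-1}$ has a locally Hölder continuous second derivative. The source $g\in C^1$ is affine in $y$, vanishes near $x=0$, and satisfies $g\ge0$ for $y\le0$ and $g\le0$ for $y\ge1$. The function $u_I$ is piecewise $C^1$ with values in $[0,1]$. Moreover, $\psi\in C^{1,1}_{\rm loc}$, $y_d,\bar y\in C^1$, and $\Sigma_{ad}$ is nonempty, compact and convex.*

We also use the nondegeneracy condition (ND) of [12, Definitions 1–3]. In outline, it has three parts.

- At each off-switching time the state at $x=0$ is continuous, differs from $0$ and $1$, and is not forming a shock.
- At time $\bar t$ the interval $[a,b]$ contains finitely many shocks, all in its interior, and no shock generation or interaction points.
- The associated backward characteristics end at a smooth point of $u_I$, inside an off-phase, or inside a rarefaction wave.

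It enters our proofs only through the following known result.

**Theorem 1.1.** *Under Assumption 1, $y(\bar t,\cdot;\sigma)$ has locally bounded variation and only downward jumps. If $\bar\sigma$ satisfies (ND), then $\hat J$ is $C^1$ near $\bar\sigma$. Furthermore, for $\sigma$ near $\bar\sigma$,*

$$y(\bar t,x;\sigma)=Y_j(x,\sigma)\quad\text{for }x_{j-1}(\sigma)<x\le x_j(\sigma),\qquad a=x_0<\dots<x_{K+1}=b,$$

*where the $x_j$ are $C^1$ and $Y_j$ is $C^1$ near $[x_{j-1}(\bar\sigma),x_j(\bar\sigma)]\times\{\bar\sigma\}$.*

*Proof.* This is due to Pfaff and Ulbrich [8]; see [12, Theorems 1.1, 2.1, 2.2 and Corollary 1.1]. □

### 1.1 Moreau-Yosida regularization and multiplier updates

For $\gamma>0$ and a function $\mu\ge0$ let

$$L(\sigma;\mu,\gamma):=\hat J(\sigma)+\frac\gamma2\int_a^b\Big(\mu(x)+\frac{h(x,\sigma)}{\gamma}\Big)_+^2\,dx .$$

Minimizing $L(\cdot;0,\gamma)$ over $\Sigma_{ad}$ is the Moreau-Yosida problem $(P_\gamma)$. Under nondegeneracy assumptions and Robinson's constraint qualification, Theorems 3.4 and 3.10 of [12] give subsequential convergence, as $\gamma\to0$, of its global solutions and of the multiplier estimates $h_+/\gamma$. The theory was extended to initial and boundary controls in [11, 13].

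The usual way to improve a quadratic penalty is to insert each multiplier estimate into the next subproblem. This is the augmented Lagrangian method of Hestenes [3] and Powell [9].

**Definition 1.** Let $\gamma_1\ge\gamma_2\ge\dots>0$, $\rho_k:=1/\gamma_k$, and $0\le\mu_0\in BV([a,b])$. A *run* is a sequence $(\sigma_k,\mu_k)_{k\ge1}$ in which $\sigma_k$ is a local minimizer of $L_k:=L(\cdot;\mu_{k-1},\gamma_k)$ on $\Sigma_{ad}$ and

$$\mu_k=\big(\mu_{k-1}+\rho_k h(\cdot,\sigma_k)\big)_+ . \tag{1.3}$$

For convex programs the method does not need $\gamma_k\to0$ [10]. The results closest to our setting are those of Kanzow, Steck and Wachsmuth [5] and of Karl, Neitzel and Wachsmuth [6]. For variants with controlled updates, they show that feasible limit points satisfying a constraint qualification are KKT points. Both papers require a differentiable constraint map, which a moving shock rules out. Failures of the method are known for complementarity constraints, where Robinson's condition is violated; see e.g. [2]. Upper bounds for the Moreau-Yosida violation with continuous states are given in [4]. We know of no earlier analysis of (1.3) for states with shocks.

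We prove three results.

1. Let the constraint be active only at one shock, in the transversal sense of Assumption 2. For small penalty parameters, no run converging to the solution can eventually improve on the Moreau-Yosida violation by a constant factor (Theorem 2.1, Corollary 2.1). This holds for every $\mu_0$ and every choice of local or global minimizers.
2. In an example that satisfies the hypotheses of [12], there are runs that start at the global solution of $(P_{\gamma_1})$ and converge to a feasible point that is not a KKT point (Theorem 3.1).
3. In the same example, the method converges for fixed small $\gamma$ if the update is made in the reformulated state variable of [12, Section 2.3] (Theorem 3.2).

The mechanism is as follows. The derivative of $L_k$ contains an integral against $\mu_k$ and a term involving the *value* of $\mu_k$ at the shock. Without updates, an integration by parts converts the second term into an integral, and this is how [12] recovers the KKT system. With updates, stationarity prescribes the mass and the height of $\mu_k$ separately. The two prescribed values fit the triangular Moreau-Yosida profile, but repeated updates make the profile steeper.

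## 2 A lower bound for the constraint violation

### 2.1 Structure near an active shock

**Assumption 2.** *The point $\bar\sigma\in\operatorname{int}\Sigma_{ad}$ is a local solution of (P) that satisfies (ND) and $\hat J'(\bar\sigma)\neq0$. The constraint (1.1) is active at exactly one point $\bar x$, and $\bar x$ is a shock. Let $s(\sigma)$ be the position of this shock, and let $G$ and $R$ be the $C^1$ functions representing $h$ to its left and right. We require:*

*(i) $\kappa:=\partial_xG(\bar x,\bar\sigma)>0$;*

*(ii) for some component $\alpha$ of $\sigma$, the functions $G$ and $R$ do not depend on $\alpha$, and $\partial_\alpha s(\bar\sigma)\ne0$;*

*(iii) for some component $\beta$ of $\sigma$, $\partial_\beta G(\bar x,\bar\sigma)\ne0$.*

**Remark 2.1.** Feasibility already implies $\kappa\ge0$. Conditions (ii) and (iii) reflect the two kinds of switching. An off-switching time $\alpha$ moves shocks but does not enter the data of the characteristics that determine the smooth pieces. An on-switching time $\beta$ changes the rarefaction wave that it emits. Section 3.1 gives an instance.

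We set

$$E(\sigma):=G(s(\sigma),\sigma),\qquad F:=-\frac{\partial_\alpha\hat J}{\partial_\alpha s},\qquad B:=-\partial_\beta\hat J-F\,\partial_\beta s,\qquad D:=-\tfrac12R(\bar x,\bar\sigma)>0 .$$

**Lemma 2.1.** *Let Assumptions 1 and 2 hold. There is $\bar m>0$ such that*

$$\hat J'(\bar\sigma)+\bar m\big(\partial_\sigma G(\bar x,\bar\sigma)+\kappa s'(\bar\sigma)\big)=0. \tag{2.1}$$

*For every $\varepsilon\in(0,\frac14]$ there are an interval $I=[x_-,x_+]\subset(a,b)$, an open ball $U\subset\Sigma_{ad}$ about $\bar\sigma$, and $\delta>0$ with the following properties. For $\sigma\in U$ we have $s(\sigma)\in\operatorname{int}I$, $h=G$ on $[x_-,s(\sigma)]$, $h=R$ on $(s(\sigma),x_+]$, and*

$$h(\cdot,\sigma)\le-\delta\ \text{ on }[a,b]\setminus\operatorname{int}I,\qquad v(\sigma)=E(\sigma)_+, \tag{2.2}$$

$$\partial_xG\ge(1-\varepsilon)\kappa,\quad R\le-D,\quad G-R\ge D\ \text{ on }I,\qquad\int_I|\partial_xR|\,dx\le\frac D4, \tag{2.3}$$

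$$(1-\varepsilon)^2\le\frac{F(\sigma)}{\kappa\bar m}\le(1+\varepsilon)^2,\qquad\frac{B(\sigma)}{\partial_\beta G(x,\sigma)}\ge(1-\varepsilon)\bar m\quad\forall x\in I. \tag{2.4}$$

*Proof.* Since $G=0$ and $R=-2D$ at $(\bar x,\bar\sigma)$, (2.3) holds for a small interval $I$ about $\bar x$ and small $U$. All jumps are downward and $\bar x$ is the only active point. Hence both one-sided limits of $h(\cdot,\bar\sigma)$ are negative outside $\operatorname{int}I$. By Theorem 1.1, the first part of (2.2) holds after shrinking $U$. The second part follows because $G$ increases in $x$.

Near $\bar\sigma$, (1.1) is therefore the scalar constraint $E\le0$, and $\partial_\alpha E(\bar\sigma)=\kappa\,\partial_\alpha s(\bar\sigma)\ne0$. The multiplier rule gives (2.1), with $\bar m>0$ because $\hat J'(\bar\sigma)\neq0$. The components $\alpha$ and $\beta$ of (2.1) read

$$F(\bar\sigma)=\kappa\bar m,\qquad B(\bar\sigma)=\bar m\,\partial_\beta G(\bar x,\bar\sigma).$$

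Shrinking first $I$ and then $U$ yields (2.4). □

The measure $\bar m\delta_{\bar x}$ is the Lagrange multiplier of [12, Theorem 2.6]. From now on we write

$$\gamma_*:=\frac{D^2}{64\,\kappa\bar m}.$$

### 2.2 Optimality conditions for the subproblems

If $\mu$ has jumps, $L(\cdot;\mu,\gamma)$ need not be differentiable. We therefore use directional derivatives.

**Lemma 2.2.** *In the setting of Lemma 2.1, let $\gamma=1/\rho\le\gamma_*$, and let $0\le\mu\in BV([a,b])$ vanish outside $\operatorname{int}I$. Let $\sigma\in U$ be a local minimizer of $L(\cdot;\mu,\gamma)$, and put $s=s(\sigma)$ and $\lambda=(\mu+\rho h(\cdot,\sigma))_+$. Then*

$$\lambda(s)\le\sqrt{2\rho F(\sigma)}\le\frac{\rho D}4, \tag{2.5}$$

$$\mu(s+)+\rho E(\sigma)\ge\sqrt{2\rho F(\sigma)}. \tag{2.6}$$

*If in addition $\lambda=0$ on $(s,b]$, then*

$$\|\lambda\|_{L^1}\ge(1-\varepsilon)\bar m. \tag{2.7}$$

*Proof.* By (2.2), only $I$ contributes to the penalty on $U$. Splitting the integral at the shock gives the directional derivative

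$$L'(\sigma;d)=\hat J'(\sigma)d+\int_{x_-}^{s}\lambda\,\partial_\sigma G\,d\;dx+\int_s^{x_+}\lambda\,\partial_\sigma R\,d\;dx+W_\pm\,s'(\sigma)d, \tag{2.8}$$

where $\pm$ is the sign of $s'(\sigma)d$ and

$$W_\pm=\frac\gamma2\Big[\big(\mu(s\pm)+\rho G(s,\sigma)\big)_+^2-\big(\mu(s\pm)+\rho R(s,\sigma)\big)_+^2\Big].$$

Varying $\alpha$ in both directions and using Assumption 2(ii), we obtain

$$W_-\le F(\sigma)\le W_+ .$$

Since $F(\sigma)>0$, the right inequality implies (2.6). The left inequality and $G-R\ge D$ give

$$2\rho F(\sigma)\ge\lambda(s)^2-(\lambda(s)-\rho D)_+^2\ge\min\{\lambda(s),\rho D\}^2 .$$

Moreover $2\rho F(\sigma)\le4\rho\kappa\bar m\le\rho^2D^2/16$. This proves (2.5).

Now let $d$ have $\beta$-component $1$, $\alpha$-component $-\partial_\beta s/\partial_\alpha s$, and all other components zero. Then $s'(\sigma)d=0$. If $\lambda$ vanishes to the right of $s$, (2.8) for $\pm d$ gives $\int_I\lambda\,\partial_\beta G\,dx=B(\sigma)$. Dividing by $B(\sigma)$ and using (2.4) yields (2.7). □

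### 2.3 The lower bound

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. For every $\eta\in(0,1)$ there is a ball $U$ about $\bar\sigma$ such that every run with $\sigma_k\in U$ and $\gamma_k\le\gamma_*$ for all large $k$ satisfies*

$$v(\sigma_k)>(1-\eta)\sqrt{2\kappa\bar m\,\gamma_k}\qquad\text{for infinitely many }k .$$

*The ball does not depend on $\mu_0$ or on $(\gamma_k)$.*

*Proof.* Put $\vartheta=\eta^2/4$ and

$$\Lambda(\varepsilon):=\int_0^\infty\max\{0,\ 1-\eta-z,\ 1+\varepsilon-(1+\vartheta)z\}\,dz .$$

For $\varepsilon=0$ the integrand is smaller than $1-z$ on $(0,1)$ and vanishes for $z\ge1$. Hence $\Lambda(0)<\frac12$, and we can fix $\varepsilon\in(0,\eta/4]$ with

$$2\Lambda(\varepsilon)<(1-\varepsilon)^2. \tag{2.9}$$

Take $I$ and $U$ from Lemma 2.1, and write

$$s_k=s(\sigma_k),\qquad H_k=\mu_k(s_k),\qquad A_k=\sqrt{2\kappa\bar m\rho_k}.$$

Suppose, for a contradiction, that $\rho_kv(\sigma_k)\le(1-\eta)A_k$ for all large $k$.

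Each $\mu_k$ has bounded variation. Once the iterates lie in $U$, (2.2) shows that every update lowers the multiplier outside $\operatorname{int}I$ by at least $\rho_1\delta$, until it is zero. Thus Lemma 2.2 applies for all large $k$, and we consider only such indices. From (2.4)–(2.6),

$$H_k\le(1+\varepsilon)A_k,\qquad H_k\le\frac{\rho_kD}4,\qquad\mu_{k-1}(s_k+)\ge\frac34\eta A_k>0. \tag{2.10}$$

Call $k$ *exceptional* if $\mu_k$ does not vanish identically on $(s_k,b]$. The last inequality in (2.10) shows that

$$s_k<s_{k-1}\quad\text{unless }k-1\text{ is exceptional.} \tag{2.11}$$

*Step 1: Only finitely many indices are exceptional.* For a function $\varphi$ on an interval $X$, define its decreasing variation

$$N(\varphi;X):=\sup\Big\{\sum_i\big(\varphi(\xi_{i-1})-\varphi(\xi_i)\big)_+\ :\ \xi_0<\xi_1<\dots<\xi_l\text{ in }X\Big\}.$$

Since $\mu_k(x_+)=0$, the number $\Psi_k:=N(\mu_k;I)-H_k$ is nonnegative.

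Neither adding an increasing function nor taking the positive part increases $N$. Therefore

$$N(\mu_k;[x_-,s_k])\le N(\mu_{k-1};[x_-,s_k]).$$

We also have $N(\mu_k;[s_k,x_+])\le H_k+N(\mu_k;(s_k,x_+])$. Together these give

$$\Psi_k-\Psi_{k-1}\le H_{k-1}-\ell_k,\qquad\ell_k:=N(\mu_{k-1};[s_k,x_+])-N(\mu_k;(s_k,x_+]).$$

There are three cases.

*Case 1: $k$ is exceptional.* On $X=(s_k,x_+]$ we have $\mu_k=\chi_+$ with $\chi=\mu_{k-1}+\rho_kR(\cdot,\sigma_k)$. The function $\chi$ is positive somewhere, and $\chi(x_+)\le-\rho_kD$. Hence $N(\min\{\chi,0\};X)\ge\rho_kD$. Increments of $\chi_+$ and of $\min\{\chi,0\}$ never have opposite signs, so

$$N(\chi_+;X)+N(\min\{\chi,0\};X)=N(\chi;X)\le N(\mu_{k-1};X)+\frac{\rho_kD}4,$$

where we used (2.3). Thus $\ell_k\ge\frac34\rho_kD$. By (2.10) and $\rho_{k-1}\le\rho_k$, we get $\Psi_k-\Psi_{k-1}\le-\frac12\rho_kD$.

*Case 2: $k-1$ is exceptional and $k$ is not.* Then $\ell_k\ge0$, so $\Psi_k-\Psi_{k-1}\le\frac14\rho_{k-1}D$.

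*Case 3: Neither index is exceptional.* By (2.11), $\ell_k\ge\mu_{k-1}(s_{k-1})-\mu_{k-1}(x_+)=H_{k-1}$. Hence $\Psi_k\le\Psi_{k-1}$.

Each exceptional index $k$ lowers $\Psi$ by at least $\frac12\rho_kD$, and the next step restores at most half of this amount. Since $\Psi_k\ge0$ and $\rho_k\ge\rho_1$, the claim follows.

*Step 2: The shape of $\mu_k$.* Fix $k_0$ such that no $k\ge k_0$ is exceptional, and let $M=\sup\mu_{k_0}$. By (2.11), $(s_k)_{k\ge k_0}$ is decreasing. Let $k\ge k_0+2$ and $x\in[x_-,s_k]$. Then $x$ lies on the left of the shock in all steps $k_0+1,\dots,k$. Put

$$S_j(x)=\sum_{i=j}^k\rho_iG(x,\sigma_i),\qquad\xi=(1-\varepsilon)\kappa(s_k-x).$$

At this point $x$, (1.3) is Lindley's recursion [7], and induction gives

$$\mu_k(x)=\max\big\{0,\ S_k(x),\ \dots,\ S_{k_0+2}(x),\ \mu_{k_0}(x)+S_{k_0+1}(x)\big\}. \tag{2.12}$$

Taking $x=s_k$ shows that $S_j(s_k)\le H_k$ for $k_0<j\le k$. By (2.3) and the assumed bound on $v(\sigma_k)$,

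$$S_j(x)\le H_k-(\rho_j+\dots+\rho_k)\xi,\qquad S_k(x)\le(1-\eta)A_k-\rho_k\xi. \tag{2.13}$$

In particular, $\sup\mu_k\le H_k+M$.

We claim that $\rho_{k-1}\ge\vartheta\rho_k$ for large $k$. If $(\rho_k)$ is bounded, then $\rho_{k-1}/\rho_k\to1$. Otherwise $A_k\to\infty$, and (2.10) gives

$$\tfrac34\eta A_k\le\sup\mu_{k-1}\le\tfrac54A_{k-1}+M.$$

Hence $\liminf\rho_{k-1}/\rho_k\ge9\eta^2/25>\vartheta$.

*Step 3: The mass of $\mu_k$ is too small.* Let $\Gamma_k=\rho_{k_0+1}+\dots+\rho_k$. For large $k$ and $x\in[x_-,s_k]$, (2.12) and (2.13) yield

$$\mu_k(x)\le\max\big\{0,\ (1-\eta)A_k-\rho_k\xi,\ (1+\varepsilon)A_k-(1+\vartheta)\rho_k\xi\big\}+M\,\mathbb 1_{\{\Gamma_k\xi\le H_k+M\}} .$$

Elsewhere $\mu_k$ vanishes. Integrating with the substitution $z=\rho_k\xi/A_k$, we obtain

$$\|\mu_k\|_{L^1}\le\frac{2\Lambda(\varepsilon)}{1-\varepsilon}\,\bar m+\frac{M(H_k+M)}{(1-\varepsilon)\kappa\,\Gamma_k}.$$

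The last term tends to zero, since $\Gamma_k\to\infty$ and $H_k=O(\sqrt{\Gamma_k})$. By (2.9), $\|\mu_k\|_{L^1}<(1-\varepsilon)\bar m$ for large $k$. This contradicts (2.7). □

**Corollary 2.1.** *Let Assumptions 1 and 2 hold, and let $C_*=\sqrt{2\kappa\bar m}$.*

*(a) There is $c>0$ such that every run with $\gamma_k\le\gamma_*$ for large $k$ satisfies $\|\sigma_k-\bar\sigma\|\ge c\sqrt{\gamma_k}$ infinitely often.*

*(b) If such a run converges to $\bar\sigma$, then $\gamma_k\to0$ and*

$$\limsup_{k\to\infty}\frac{v(\sigma_k)}{\sqrt{\gamma_k}}\ge C_*.$$

*(c) If $\gamma_k\to0$ and local solutions $\sigma_{\gamma_k}$ of $(P_{\gamma_k})$ converge to $\bar\sigma$, then*

$$\lim_{k\to\infty}\frac{v(\sigma_{\gamma_k})}{\sqrt{\gamma_k}}=C_*.$$

*Proof.* (a) Take $U$ for $\eta=\frac12$, so small that $E$ is Lipschitz on $U$. If the run leaves $U$ infinitely often, the claim follows from $\gamma_k\le\gamma_*$. Otherwise it follows from Theorem 2.1, because $v=E_+$ and $E(\bar\sigma)=0$.

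(b) Apply Theorem 2.1 for every $\eta$. Since $v(\sigma_k)\to0$ and $(\gamma_k)$ is monotone, $\gamma_k\to0$.

(c) For $\mu=0$, (2.5) and (2.6) give $v(\sigma_\gamma)=\sqrt{2\gamma F(\sigma_\gamma)}$, and $F(\bar\sigma)=\kappa\bar m$. □

**Remark 2.2.** The bounds hold for infinitely many iterates; other iterates may be more accurate. The successful steps of the update rule in [6, Algorithm 1] form a run if the initial multiplier lies in $BV$ and the computed points are local minimizers. That rule is therefore covered. Methods that truncate the multiplier, as in [5], are not covered when the truncation is active.

## 3 Convergence to non-stationary points

Theorem 2.1 leaves room for runs that become feasible by moving away from the solution. We now show that this happens.

### 3.1 An explicit problem

Let $n=1$, $T=13$, $\bar t=12$, $[a,b]=[0,6]$, and

$$f(y)=y^2-y,\quad g=0,\quad u_I\equiv\tfrac12,\quad\bar y\equiv\tfrac34,\quad\psi(y,y_d)=-\big(y-\tfrac12\big)y_d .$$

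We take $y_d(x)=-12x^2+33x-16$ on $[0,6]$, with any bounded $C^1$ extension. With $\tau=\bar t-\sigma_{\rm on}$ and $r=\sigma_{\rm on}-\sigma_{\rm off}$, let

$$\Sigma_{ad}=\{\sigma:\ 1\le\tau\le8,\ \ \tau/9\le r\le4\tau/9\}.$$

On $x>0$, the off-switching creates a shock from $1$ to $\frac12$ with speed $\frac12$. The on-switching emits the fan $y=\frac12+x/(2t')$, where $t'=t-\sigma_{\rm on}$. The fan reaches the shock at $t'=x=r$. From then on the Rankine-Hugoniot condition reads $\dot s=s/(2t')$, so $s=\sqrt{rt'}$. Consequently

$$h(x,\sigma)=\begin{cases}px-\frac14,&0\le x\le s,\\[2pt]-\frac14,&s<x\le6,\end{cases}\qquad p=\frac1{2\tau},\quad s=\sqrt{r\tau}. \tag{3.1}$$

Put $w=ps=\frac12\sqrt{r/\tau}$. Both $(p,s)$ and $(w,s)$ are smooth coordinates for $\sigma$. On $\Sigma_{ad}$ we have $w\in[\frac16,\frac13]$ and $s\in[\frac13,\frac{16}3]$. Conversely, $\Sigma_{ad}$ contains the whole rectangle $w\in[\frac16,\frac13]$, $s\in[1,\frac83]$.

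The state constraint is $w\le\frac14$, and

$$\hat J=-p\,\Phi(s)=-w\,Q(s),\qquad\Phi(s)=\int_0^sx\,y_d(x)\,dx=sQ(s),\qquad Q(s)=s(s-1)(8-3s).$$

For $s>0$, $Q$ is positive exactly on $(1,\frac83)$. We will also use

$$Q'(s)=(9s-4)(2-s),\qquad s\Phi'-\Phi=s^2Q',\qquad2\le\Phi'\le14\ \text{ on }[1,2]. \tag{3.2}$$

**Lemma 3.1.** *Every $\sigma\in\Sigma_{ad}$ satisfies (ND), with exactly one shock in $[0,6]$. The unique global solution is $\bar\sigma=(7,8)$, with $\hat J(\bar\sigma)=-1$. It satisfies Assumption 2, Robinson's constraint qualification, and quadratic growth on the feasible set. No point with $w=\frac14$ and $1\le s<2$ is a KKT point of (P).*

*Proof.* Before the off-switching the state is identically $\frac12$. The left backward characteristic from the shock has speed $2w\in(0,1)$ and lies inside the fan. The right one is vertical and ends in the constant initial data. This gives (ND).

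The maximum of $Q$ on $(0,\infty)$ is $Q(2)=4$, and $Q''(2)<0$. Since

$$\hat J+1=4\big(\tfrac14-w\big)+w\big(4-Q(s)\big),$$

the unique solution is $(w,s)=(\frac14,2)$, that is $\sigma=(7,8)$, and quadratic growth holds. Assumption 2 holds with $\alpha=\sigma_{\rm off}$, $\beta=\sigma_{\rm on}$, $\kappa=\frac18$ and $\bar m=4$.

The reformulation in [12, Section 2.3] maps each smooth piece to $[0,1]$. Here it gives the two constraint functions

$$\xi\mapsto w\xi-\tfrac14,\qquad\xi\mapsto-\tfrac14 . \tag{3.3}$$

Decreasing $w$ gives a linearized Slater direction, so Robinson's condition holds. Points with $w=\frac14$ and $1\le s<2$ are interior to $\Sigma_{ad}$, and only $\xi=1$ in the first function is active. The KKT system [12, Theorem 2.5] would require $\nabla\hat J+m\nabla w=0$ for some $m\ge0$. This forces $Q'(s)=0$, which is false. □

### 3.2 Construction of the iterates

Set $\mu_0=0$ and $s_0=6$. For $k\ge1$, choose

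$$\sigma_k\in\operatorname{argmin}\{L_k(\sigma):\ \sigma\in\Sigma_{ad},\ s(\sigma)\le s_{k-1}\} \tag{3.4}$$

and define $\mu_k$ by (1.3). Denote the coordinates of $\sigma_k$ by $p_k,s_k,w_k$, and let $H_k=\mu_k(s_k)$. Note that $\sigma_1$ is a global solution of $(P_{\gamma_1})$. We will show that the restriction $s\le s_{k-1}$ is never active, so that (3.4) merely selects a local minimizer of $L_k$.

We treat two regimes:

- **(C)** $\gamma_k=\gamma$ for all $k$, with $\gamma$ sufficiently small.
- **(G)** $q\gamma_k\le\gamma_{k+1}\le\gamma_k$ for some $q\in(0,1)$, with $\sum_k\sqrt{\gamma_k}$ sufficiently small in terms of $q$.

Regime (G) includes $\gamma_k=q^{k-1}\gamma_1$ for every $q\in(0,1)$, provided $\gamma_1$ is small enough.

**Lemma 3.2.** *In both regimes the following hold for all $k\ge1$.*

*(i) $1<s_k<\min\{2,s_{k-1}\}$ and $\frac14<w_k<\frac13$. In particular, $(\sigma_k,\mu_k)$ is a run.*

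*(ii) The function $\mu_k$ vanishes on $(s_k,6]$ and is continuous, convex and piecewise linear on $[0,s_k]$. For some $z_k\in(0,s_k)$, it vanishes on $[0,z_k]$ and has slope at least $\rho_kp_k$ on $(z_k,s_k)$.*

*(iii) $\int_0^{s_k}x\mu_k\,dx=\Phi(s_k)$ and $H_k^2=2\rho_kp_k\Phi'(s_k)$.*

*(iv) $2-s_k\le107\sqrt{\gamma_1}+38\sum_{i<k}\sqrt{\gamma_i}$.*

*Proof.* Statements (i)–(iii) imply $p_k\in[\frac1{12},\frac13]$, and then by (3.2)

$$\frac{\rho_k}3\le H_k^2\le10\rho_k,\qquad s_k-z_k\le\frac{H_k}{\rho_kp_k}\le38\sqrt{\gamma_k}. \tag{3.5}$$

We take $\gamma_1$ so small that (3.5) gives $H_k>14$, $\gamma_kH_k\le\frac1{12}$ and $z_k\ge\frac12$. We argue by induction, assuming the lemma for all indices below $k$, and write $(p,s,w)=(p_k,s_k,w_k)$.

*Step 1: The minimizer is interior to $\Sigma_{ad}$.* We have $\gamma_k\mu_{k-1}\le\frac1{12}$, so the penalty vanishes to the right of the shock. On the set in (3.4),

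$$L_k=-p\Phi(s)+\frac{\gamma_k}2\int_0^s\lambda^2\,dx,\qquad\lambda(x)=\big(\mu_{k-1}(x)+\rho_k(px-\tfrac14)\big)_+ .$$

Hence

$$\partial_pL_k=\int_0^sx\lambda\,dx-\Phi(s),\qquad\partial_sL_k=\frac{\gamma_k}2\lambda(s)^2-p\Phi'(s), \tag{3.6}$$

where the second derivative is taken from the left if $s=s_{k-1}$.

For $w=\frac16$ we have $\lambda=0$. Testing with a shock position slightly larger than $1$ shows that the minimum is negative. Thus the minimizer has $\Phi(s)>0$, that is $1<s<\frac83$. For such $s$, $\partial_pL_k<0$ at $w=\frac16$. At $w=\frac13$,

$$\partial_pL_k\ge\rho_ks^2\int_{3/4}^1\xi\Big(\frac\xi3-\frac14\Big)d\xi-\Phi(s)>0$$

if $\gamma_1$ is small. So the minimizer is interior to $\Sigma_{ad}$, and $\int_0^sx\lambda\,dx=\Phi(s)>0$. The formula for $\lambda$ now gives (ii).

*Step 2: $s<s_{k-1}$.* This is clear for $k=1$. Let $k\ge2$ and suppose $s=s_{k-1}$. Then $\lambda$ and $\mu_{k-1}$ have the same first moment. This forces

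$$pz_{k-1}<\tfrac14<ps. \tag{3.7}$$

Indeed, $ps\le\frac14$ would strictly decrease the moment, and $pz_{k-1}\ge\frac14$ would strictly increase it. We show that

$$\lambda(s)^2>2\rho_kp\,\Phi'(s). \tag{3.8}$$

By (3.6), a small decrease of $s$ then lowers $L_k$, which is a contradiction.

In regime (C), with $\rho=1/\gamma$, we have

$$\lambda(s)=H_{k-1}+\rho\big(ps-\tfrac14\big)>H_{k-1},\qquad H_{k-1}^2=2\rho p_{k-1}\Phi'(s).$$

This proves (3.8) if $p\le p_{k-1}$. If $p>p_{k-1}$, then $ps-\frac14>p-p_{k-1}$, because $w_{k-1}>\frac14$ and $s>1$. Using $H_{k-1}>14\ge\Phi'(s)$, we obtain

$$\lambda(s)^2>H_{k-1}^2+2\rho H_{k-1}(p-p_{k-1})>2\rho p\,\Phi'(s).$$

In regime (G), (3.7) shows that $\lambda$ vanishes on $[0,z_{k-1}]$. Since $\rho_{k-1}\ge q\rho_k$ and $p_{k-1}\ge p/2$, its slope is at least

$$\rho_kp+\rho_{k-1}p_{k-1}\ge\big(1+\tfrac q2\big)\rho_kp$$

wherever it is positive. Therefore

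$$\Phi(s)=\int_0^sx\lambda\,dx\le\frac{s\,\lambda(s)^2}{(2+q)\rho_kp}.$$

This implies (3.8) whenever $(1+\frac q2)\Phi(s)>s\Phi'(s)$. The latter inequality holds near $s=2$, because $\Phi(2)=2\Phi'(2)=8$. By (iv), it holds at $s=s_{k-1}$ if $\sum_i\sqrt{\gamma_i}$ is small enough in terms of $q$.

*Step 3: Proof of (i) and (iii).* Both derivatives in (3.6) now vanish, which is (iii). By (ii),

$$\Phi(s)<s\int_0^s\lambda\,dx\le\frac{s\lambda(s)^2}{2\rho_kp}=s\Phi'(s).$$

Thus $Q'(s)>0$ and $s<2$. Since $w\in(\frac16,\frac13)$, (3.5) now holds for the index $k$.

Clearly $w_1>\frac14$, because $\mu_1\ne0$. Suppose that $k\ge2$ and $w_k\le\frac14$. Then $\mu_k\le\mu_{k-1}$ on $[0,s_k]$, and $\mu_{k-1}\ge H_k$ on $[s_k,s_{k-1}]$. By (iii),

$$\Phi(s_{k-1})-\Phi(s_k)\ge H_k(s_{k-1}-s_k).$$

This contradicts $H_k>14\ge\Phi'$.

*Step 4: Proof of (iv).* If $k\ge2$ and $s_k>z_{k-1}$, then $s_{k-1}-s_k\le38\sqrt{\gamma_{k-1}}$, and (iv) follows by induction. Otherwise $\mu_k$ has slope exactly $\rho_kp_k$ on $(z_k,s_k)$. Then $\int\mu_k\,dx=\Phi'(s_k)$, so $\Phi(s_k)\ge z_k\Phi'(s_k)$. By (3.2) and (3.5),

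$$5(2-s_k)\le s_k^2Q'(s_k)\le(s_k-z_k)\Phi'(s_k)\le532\sqrt{\gamma_1}.$$

This gives (iv) again. □

**Theorem 3.1.** *Consider the problem of Section 3.1 and any sequence defined by (3.4). In both regimes the sequence is a run, and $\sigma_k$ converges to a feasible interior point of $\Sigma_{ad}$ that is not a KKT point of (P). More precisely:*

*(a) In regime (C), $\sigma_k\to\sigma^\dagger=(\frac{19}2,10)$ and $\|\mu_k\|_{L^1}\to0$. The limit does not depend on $\gamma$. Its cost is $\hat J(\sigma^\dagger)=0$, whereas the optimal value is $-1$.*

*(b) In regime (G), $(w_k,s_k)\to(\frac14,s_\infty)$ with $1\le s_\infty<s_1<2$. The multiplier estimates are bounded in $L^1$ and converge weakly-$\ast$ to $Q(s_\infty)\delta_{s_\infty}$.*

*Proof.* By Lemma 3.2, the sequence is a run and $s_k$ decreases strictly to some $s_\infty\in[1,s_1)$. By Lemma 3.1, it suffices to prove (a) and (b).

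(a) Suppose that $s_\infty>1$. Since

$$0<\Phi(s_\infty)\le\Phi(s_k)\le2H_k(s_k-z_k)$$

and $(H_k)$ is bounded, there is $c>0$ with $s_k-z_k\ge c$ for all $k$. For large $k$ we then have $s_k-z_{k-1}\ge c/2$.

If $p_kz_{k-1}\ge\frac14$, then $\mu_k-\mu_{k-1}\ge\rho p_k(x-z_{k-1})_+$ on $[0,s_k]$. Lemma 3.2(iii) gives

$$0>\Phi(s_k)-\Phi(s_{k-1})\ge\frac\rho{12}\int_{z_{k-1}}^{s_k}x(x-z_{k-1})\,dx-2H_{k-1}(s_{k-1}-s_k).$$

The first term on the right is at least $\rho(c/2)^3/36$, and the second tends to zero. Hence $p_kz_{k-1}<\frac14$ for all large $k$.

For these $k$ we have $z_k\ge z_{k-1}$. The smallest slope of $\mu_k$ on $(z_k,s_k)$ therefore grows by at least $\rho/12$ in every step. Since $(H_k)$ is bounded, $s_k-z_k\to0$, a contradiction.

Thus $s_\infty=1$. Using $z_k\ge\frac12$ and $\mu_k\ge\rho(p_kx-\frac14)_+$ on $[0,s_k]$, we obtain

$$\frac{\rho\,(w_k-\frac14)^2}{2p_k}\le\|\mu_k\|_{L^1}\le2\Phi(s_k)\to0 .$$

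So $(w_k,s_k)\to(\frac14,1)$, which corresponds to $\sigma^\dagger$.

(b) We have $0<w_k-\frac14\le\gamma_kH_k\to0$. By (3.5), the supports of the $\mu_k$ shrink to $\{s_\infty\}$. Lemma 3.2(iii) then gives $\|\mu_k\|_{L^1}\to\Phi(s_\infty)/s_\infty=Q(s_\infty)$. □

**Remark 3.1.** In regime (C) the first iterate lies within $O(\sqrt\gamma)$ of $\bar\sigma$, by Lemma 3.2(iv) and (3.5). The limit has the same cost as never switching at all. It satisfies $\nabla\hat J+\frac54\nabla s=0$, which is the multiplier rule for the constraint $s\le1$. In the limit, the method thus treats a bound on the height of the wave as a bound on its position.

We do not claim that the later iterates minimize $L_k$ globally. For fixed $\gamma\le\gamma_*$, however, Corollary 2.1 shows that no other choice of minimizers converges to $\bar\sigma$.

### 3.3 Updates in the reformulated state variable

We finally apply the same method to the constraint functions (3.3). The second one is inactive and keeps the multiplier zero. Starting from $\nu_0=0$, the iteration reads

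$$\begin{aligned}\tilde\sigma_k&\in\operatorname*{argmin}_{\sigma\in\Sigma_{ad}}\Big\{-wQ(s)+\frac\gamma2\int_0^1\big(\nu_{k-1}(\xi)+\rho(w\xi-\tfrac14)\big)_+^2\,d\xi\Big\},\\ \nu_k(\xi)&=\big(\nu_{k-1}(\xi)+\rho(\tilde w_k\xi-\tfrac14)\big)_+ ,\end{aligned}\tag{3.9}$$

where $\rho=1/\gamma$ and $(\tilde w_k,\tilde s_k)$ are the coordinates of $\tilde\sigma_k$.

**Theorem 3.2.** *For the problem of Section 3.1 and every sufficiently small fixed $\gamma$, the iterates (3.9) satisfy*

$$\|\tilde\sigma_k-\bar\sigma\|\le C\sqrt{\gamma/k}$$

*with an absolute constant $C$. The functions $\nu_k$ converge weakly-$\ast$ to the Lagrange multiplier $4\delta_1$.*

*Proof.* Define $\zeta_k\in(0,1)$ by

$$\frac{\rho k}4\int_0^1\xi\Big(\frac\xi{\zeta_k}-1\Big)_+d\xi=\frac{\rho k\,(1-\zeta_k)^2(2+\zeta_k)}{24\,\zeta_k}=4 .$$

The solution is unique and satisfies $1-\zeta_k\le\sqrt{32\gamma/k}$. In particular $\zeta_k>\frac34$ for small $\gamma$. We show by induction that $\nu_k=\frac{\rho k}4(\xi/\zeta_k-1)_+$.

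On $\Sigma_{ad}$ we have $-wQ(s)\ge-4w$, with equality only for $s=2$. For $s=2$ the objective in (3.9) is convex in $w$. Its unique minimizer over $\mathbb R$ is characterized by the updated multiplier having first moment $4$. For $k=1$ this gives $w=1/(4\zeta_1)$. For $k\ge2$ the old and new moments agree, so as in (3.7),

$$\frac14<w<\frac1{4\zeta_{k-1}} .$$

In both cases $w\in(\frac14,\frac13)$, so $(w,2)$ is admissible and equals $(\tilde w_k,\tilde s_k)$.

For $k\ge2$ the increment $\rho(w\xi-\frac14)$ is negative on $[0,\zeta_{k-1}]$. Hence $\nu_k$ is the positive part of an affine function with constant term $-\rho k/4$, and its first moment identifies it as claimed. The bounds on $w$ and $\zeta_k$ give the error estimate. The weak-$\ast$ convergence follows from $\zeta_k\to1$ and $\int_0^1\xi\nu_k\,d\xi=4$. □
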